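# A DIRECT PROOF OF THE HYBRID VISCOSITY CONVERGENCE THEOREM FOR m-ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive Banach space that is uniformly smooth or has a weakly continuous duality map. Under five control conditions, Ceng, Petruşel and Wong characterized the strong convergence of a hybrid viscosity iteration to a distinguished zero of an m-accretive operator in $X$ whose domain has convex closure. We give a short, self-contained proof of their theorem. The usual argument first proves convergence of an implicit path and then compares the iterates with it. We omit both stages and find the limit as an asymptotic center of weighted averages of the iterates. One convergence argument covers both classes of spaces. It also removes one control condition and weakens two others.

2020 *Mathematics Subject Classification*: 47H06, 47H09, 47H10, 47J25.

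*Key words and phrases*: Viscosity approximation, m-accretive operator, asymptotic center, uniformly smooth Banach space, weakly continuous duality map.

## 1. INTRODUCTION

Let $X$ be a real Banach space with dual $X^*$. A gauge is a continuous, strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Its duality map is
$$J_\varphi(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|\varphi(\|x\|),\ \|x^*\|=\varphi(\|x\|)\}.$$
The choice $\varphi(t)=t$ gives the normalized duality map $J$. We always assume that $X$ is reflexive and that one of the following holds.

- **(H1)** $X$ is uniformly smooth. We then take $\varphi(t)=t$ and write $j=J$.
- **(H2)** For some gauge $\varphi$, the map $J_\varphi$ is single-valued and weak-to-weak* sequentially continuous. We then write $j=J_\varphi$.

Let $A$ be an m-accretive operator in $X$, so that each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is a nonexpansive map from $X$ into $D(A)$ with fixed point set $F=A^{-1}0$. We assume throughout that $F\ne\emptyset$, that $C=\overline{D(A)}$ is convex, and that $f:C\to C$ is a contraction with constant $\alpha\in(0,1)$.

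Kim and Xu [10] approximated zeros of $A$ by convex combinations of a fixed anchor and a resolvent step. Chen, Liu and Shen [5] considered the viscosity scheme
$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\
x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\qquad n\ge0,
\end{cases}\tag{1.1}
$$
under conditions that include $\beta_n\to0$. Here $x_0\in C$, $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$. For a single nonexpansive map in place of the resolvents, Ceng and Yao [4] replaced $\beta_n\to0$ by a necessary and sufficient condition. Ceng, Petruşel and Wong then proved the following result.

**Theorem CPW** ([3, Theorem 3.1]). *Let $X$, $A$ and $f$ be as above, and suppose that*

- (C1) *$\beta_n\le1-\alpha$ for all large $n$;*
- (C2) $\sum_n\beta_n=\infty$;
- (C3) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$;
- (C4) $\dfrac{\beta_{n+1}}{1-(1-\beta_{n+1})\alpha_{n+1}}-\dfrac{\beta_n}{1-(1-\beta_n)\alpha_n}\to0$;
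- (C5) *$\inf_n r_n>0$ and $r_{n+1}-r_n\to0$.*

*Then the sequence (1.1) satisfies*
$$x_n\to Q(f)\iff\beta_n(f(x_n)-x_n)\to0,$$
*where $z=Q(f)$ solves the variational inequality*
$$z\in F,\qquad\langle z-f(z),j(z-p)\rangle\le0\quad\forall p\in F.\tag{1.2}$$

The proof in [3] follows the standard route to such theorems, of which Shioji and Takahashi [14] and Suzuki [16] give concise versions. After showing that the iterates are approximate fixed points of a nonexpansive map $T$, one introduces the implicit path $x_t=tf(x_t)+(1-t)Tx_t$. Its convergence to $Q(f)$ is a separate theorem, due in the uniformly smooth case to Reich [13] for constant $f$, and used in [3] in the forms given by Xu [18] and Chen and Zhu [6]. One then proves
$$\limsup_n\langle f(Q(f))-Q(f),j(x_n-Q(f))\rangle\le0\tag{1.3}$$
and finishes with a recursive estimate. In [3] these stages are carried out separately under (H1) and (H2).

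In this paper we need neither the path nor (1.3). A weighted average turns (1.1) into one inequality, (3.3) below, which both produces strong cluster points and shows that they solve (1.2). To exploit it we use the minimization that Reich [13] applied to the path, in the limit superior form due to Morales [12] (see the account in [11, Section 3]). That device and the two lemmas of Section 2 are known in substance. The step we have not found in the literature is the averaging that lets the minimization act directly on the explicit iteration.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence. Besides basic functional analysis, we use the textbook fact that under (H1) the map $J$ is single-valued and uniformly norm-to-norm continuous on bounded sets [17]. Everything else is proved below.

Put
$$V(x)=\int_0^{\|x\|}\varphi(s)\,ds.$$
This function is convex, Lipschitz on bounded sets and strictly increasing in $\|x\|$, and it tends to infinity with $\|x\|$. Under (H1), $V(x)=\|x\|^2/2$. Since
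$$\langle u-v,j(u)\rangle\ge\varphi(\|u\|)(\|u\|-\|v\|)\ge V(u)-V(v),$$
we have the subdifferential inequality
$$V(x+y)\le V(x)+\langle y,j(x+y)\rangle.\tag{2.1}$$

For bounded sequences $\{u_n\}$, $\{v_n\}$ and each $h\in X$,
$$u_n-v_n\to0\quad\Longrightarrow\quad\langle h,j(u_n)-j(v_n)\rangle\to0.\tag{2.2}$$
Under (H1) this is immediate. Under (H2), every subsequence has a further subsequence along which $u_n$ and $v_n$ have a common weak limit $u$, and then both pairings tend to $\langle h,j(u)\rangle$.

Since $f$ is a contraction and $V(u)\le\|u\|\varphi(\|u\|)$, all $x,p\in C$ satisfy
$$\langle f(x)-x,j(x-p)\rangle\le\langle f(p)-p,j(x-p)\rangle-(1-\alpha)V(x-p).\tag{2.3}$$
If $x$ and $p$ both solve (1.2), the left side is nonnegative and the pairing on the right is nonpositive, so $x=p$. Thus *(1.2) has at most one solution.*

Finally, $(x-J_rx)/r\in AJ_rx$ gives $J_rx=J_s\big(J_rx+\frac sr(x-J_rx)\big)$. As $J_s$ is nonexpansive,
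$$\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|.\tag{2.4}$$

The first lemma is a perturbed form of Suzuki's lemma [15], which goes back to Ishikawa [9]. We prove it by following a norming functional backwards, in the spirit of Edelstein and O'Brien [7].

**Lemma 2.1.** *Let $\{x_n\}$ and $\{v_n\}$ be bounded sequences, put $d_n=v_n-x_n$, and let $0<a\le\lambda_n\le b<1$ for all large $n$. If*
$$x_{n+1}-x_n-\lambda_nd_n\to0\quad\text{and}\quad\|v_{n+1}-v_n\|\le\|x_{n+1}-x_n\|+o(1),$$
*then $d_n\to0$.*

*Proof.* Let $D=\limsup_n\|d_n\|$. The hypotheses give
$$\|d_{n+1}-(1-\lambda_n)d_n\|=\|v_{n+1}-v_n\|+o(1)\le\lambda_nD+o(1).$$
Hence, uniformly for $g$ in the unit ball of $X^*$,
$$(1-\lambda_n)(D-g(d_n))\le D-g(d_{n+1})+o(1).\tag{2.5}$$
Choose $n_k\to\infty$ and $g_k$ in that ball with $g_k(d_{n_k})\to D$. For each fixed $i\ge0$ we have $\limsup_kg_k(d_{n_k-i})\le D$, so (2.5) and induction on $i$ give $g_k(d_{n_k-i})\to D$. For every $m$, summing $m$ consecutive increments yields
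$$2\sup_n\|x_n\|\ge\liminf_kg_k(x_{n_k}-x_{n_k-m})\ge maD.$$
Therefore $D=0$. ∎

The second lemma is the classical fixed point theorem of Baillon [1] under (H1) and of Browder [2] under (H2). We include a proof by the standard minimal set method of Kirk, Goebel and Karlovitz (see [8]).

**Lemma 2.2.** *Assume (H1) or (H2). Every nonexpansive self-map $T$ of a nonempty bounded closed convex set $K\subset X$ has a fixed point.*

*Proof.* By weak compactness and Zorn's lemma, we may suppose that $K$ is minimal among nonempty closed convex $T$-invariant sets. We show that $K$ is a single point.

Fix $w\in K$. The fixed points $u_n$ of the contractions $x\mapsto w/n+(1-1/n)Tx$ satisfy $u_n-Tu_n\to0$. After passing to a subsequence and translating, we may assume $u_n\rightharpoonup0\in K$. The function $y\mapsto\limsup_nV(u_n-y)$ is convex and continuous, and it does not increase when $y$ is replaced by $Ty$. By minimality, each of its nonempty sublevel sets in $K$ equals $K$. So it has a constant value $\rho$ on $K$.

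Under (H2), for $y\in K$ take the limit superior in
$$V(u_n-y/2)\le V(u_n-y)+\langle y/2,j(u_n-y/2)\rangle.$$
This gives $0\le-\|y/2\|\varphi(\|y/2\|)$, so $y=0$.

Under (H1), let $0<t<1$ and $\theta=(1-t)/(1+t)$. By (2.1),
$$V(u+tv)+V(u-tv)\le2V(u)+t\langle v,J(u+tv)-J(u-tv)\rangle.$$
With $u=u_n-u_m$ and $v=u_n+u_m$, this becomes
$$(1+t)^2\,[V(u_n-\theta u_m)+V(u_m-\theta u_n)]\le2V(u_n-u_m)+o(t)$$
as $t\to0$, uniformly in $n$ and $m$. Let $n\to\infty$. Since $\theta u_m\in K$ and $V$ is weakly lower semicontinuous,
$$(1+t)^2[\rho+V(u_m)]\le2\rho+o(t).$$
Taking the limit superior in $m$ gives $(1+t)^2\rho\le\rho+o(t)$, so $\rho=0$. Thus $\{u_n\}$ converges to every point of $K$. ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $X$ be a reflexive Banach space satisfying (H1) or (H2). Let $A$ be m-accretive, with $C=\overline{D(A)}$ convex and $F=A^{-1}0\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $\alpha\in(0,1)$. Then (1.2) has a unique solution $Q(f)$. Suppose that*

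- (D1) *$\limsup_n\beta_n<1$ and $\sum_n\beta_n=\infty$;*
- (D2) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$;
- (D3) *$r_n\ge\epsilon>0$ for all $n$, and $r_{n+1}/r_n\to1$.*

*Then, for every $x_0\in C$, the sequence (1.1) satisfies*
$$x_n\to Q(f)\iff\beta_n(f(x_n)-x_n)\to0.$$

*Proof.* For $p\in F$ we have $\|y_n-p\|\le\|x_n-p\|$, and hence
$$\|x_{n+1}-p\|\le(1-(1-\alpha)\beta_n)\|x_n-p\|+\beta_n\|f(p)-p\|.$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|f(p)-p\|/(1-\alpha)\}$. So $\{x_n\}$, $\{f(x_n)\}$ and $\{J_{r_n}x_n\}$ are bounded.

With $d_n=J_{r_n}x_n-x_n$ and $\lambda_n=(1-\beta_n)(1-\alpha_n)$, the scheme reads
$$x_{n+1}-x_n-\lambda_nd_n=\beta_n(f(x_n)-x_n).\tag{3.1}$$
If $x_n\to p\in F$, then $\|d_n\|\le2\|x_n-p\|\to0$, and (3.1) gives $\beta_n(f(x_n)-x_n)\to0$.

Conversely, assume that $\beta_n(f(x_n)-x_n)\to0$. We show that $\{x_n\}$ converges to a solution of (1.2), without assuming that one exists.

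**Step 1. The iterates are approximate fixed points.** By (D1) and (D2), $\lambda_n$ eventually lies in a compact subinterval of $(0,1)$. By (2.4),
$$\|J_{r_{n+1}}x_{n+1}-J_{r_n}x_n\|\le\|x_{n+1}-x_n\|+|1-r_{n+1}/r_n|\,\|d_n\|.$$
In view of (3.1) and (D3), Lemma 2.1 gives $d_n\to0$. Also $\|x_n-J_\epsilon x_n\|\le2\|d_n\|$ by (2.4). Therefore
$$x_{n+1}-x_n\to0,\qquad y_n-x_n\to0,\qquad x_n-J_\epsilon x_n\to0.\tag{3.2}$$

**Step 2. Averaging the recursion.** Put $\kappa=(1-\alpha)/2$. Define averages of a real sequence $\{a_k\}$ by
$$M_0[a_k]=a_0,\qquad M_{n+1}[a_k]=(1-\kappa\beta_n)M_n[a_k]+\kappa\beta_na_{n+1},$$
where $k$ is a dummy index. Thus $M_n[a_k]$ is a convex combination of $a_0,\dots,a_n$. For fixed $m$, the terms $a_0,\dots,a_m$ have total weight $\prod_{i=m}^{n-1}(1-\kappa\beta_i)$, which tends to $0$ because $\sum_i\beta_i=\infty$. Hence $a_k\to0$ implies $M_n[a_k]\to0$.

For $p\in F$ and $x\in C$, set
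$$G_p(x)=V(x-p)+\kappa^{-1}\langle f(x)-x,j(x-p)\rangle.$$
We claim that
$$V(x_n-p)\le M_n[G_p(x_k)]+o(1)\qquad\text{for each }p\in F.\tag{3.3}$$
Indeed, $x_{n+1}=y_n+\beta_n(f(x_n)-y_n)$ and $V(y_n-p)\le V(x_n-p)$, so (2.1) gives
$$
\begin{aligned}
V(x_{n+1}-p)&\le V(x_n-p)+\beta_n\langle f(x_n)-y_n,j(x_{n+1}-p)\rangle\\
&=(1-\kappa\beta_n)V(x_n-p)+\kappa\beta_na_{n+1},
\end{aligned}
$$
where
$$a_{n+1}=V(x_n-p)+\kappa^{-1}\langle f(x_n)-y_n,j(x_{n+1}-p)\rangle.$$
With $a_0=V(x_0-p)$, induction gives $V(x_n-p)\le M_n[a_k]$. By (3.2), $a_k-G_p(x_k)\to0$. This proves (3.3).

**Step 3. Every subsequence has a strong cluster point in $F$.** Let $S\subset\mathbb N$ be infinite, and define
$$\psi(y)=\limsup_{n\in S}M_n[V(x_k-y)],\qquad y\in X.$$
This function is convex and continuous, and it tends to infinity with $\|y\|$. By reflexivity, its minimizers form a nonempty bounded closed convex set $K$. By (3.2),
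$$\|x_k-J_\epsilon y\|\le\|x_k-y\|+o(1),$$
so $\psi(J_\epsilon y)\le\psi(y)$. Thus $J_\epsilon K\subset K$, and Lemma 2.2 provides a point $z\in K\cap F$.

Put $h=f(z)-z$. By (2.3) and the choice of $\kappa$,
$$G_z(x)\le-V(x-z)+\kappa^{-1}\langle h,j(x-z)\rangle.$$
So (3.3) with $p=z$ gives
$$E_n:=V(x_n-z)+M_n[V(x_k-z)]\le\kappa^{-1}M_n[\langle h,j(x_k-z)\rangle]+o(1).\tag{3.4}$$
By (2.2), $\sup_k|\langle h,j(x_k-z-th)-j(x_k-z)\rangle|\to0$ as $t\downarrow0$. Hence (2.1) yields
$$V(x_k-z-th)\le V(x_k-z)-t\langle h,j(x_k-z)\rangle+o(t),$$
uniformly in $k$. Apply $M_n$, take the limit superior over $S$, and use (3.4). Since $z$ minimizes $\psi$, we get
$$\psi(z)\le\psi(z+th)\le\psi(z)-t\kappa\liminf_{n\in S}E_n+o(t).$$
As $E_n\ge0$, it follows that $\liminf_{n\in S}E_n=0$. So there is an infinite set $S'\subset S$ along which
$$x_n\to z\qquad\text{and}\qquad M_n[V(x_k-z)]\to0.\tag{3.5}$$

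**Step 4. The point $z$ solves (1.2).** Fix $p\in F$ and $\eta>0$. The function $G_p$ is bounded on $\{x_k\}$, and it is continuous by (2.2). Since $V(x-z)$ is bounded away from $0$ outside any neighborhood of $z$, there is a constant $L$ such that
$$G_p(x_k)\le G_p(z)+\eta+L\,V(x_k-z)\qquad\text{for all }k.$$
Insert this in (3.3) and let $n\to\infty$ in $S'$. By (3.5), $V(z-p)\le G_p(z)+\eta$. Since $\eta$ is arbitrary, the definition of $G_p$ gives $\langle z-f(z),j(z-p)\rangle\le0$.

Thus every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a solution of (1.2). There is at most one solution, so the whole sequence converges to it.

Finally, the parameters $\alpha_n=1/2$, $\beta_n=1/(n+1)$, $r_n=1$ satisfy (D1)–(D3), and for them $\beta_n(f(x_n)-x_n)\to0$ by boundedness. Steps 1–4 therefore show that the solution $Q(f)$ always exists. ∎

**Corollary 3.1.** *Theorem CPW holds, and it remains true without (C4).*

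*Proof.* Conditions (C1) and (C2) imply (D1), and (C3) is (D2). Condition (C5) implies (D3), since $|r_{n+1}/r_n-1|\le|r_{n+1}-r_n|/\inf_kr_k$. ∎

**Remark 3.1.** In [3], the symbol $Q(f)$ is introduced as the limit of $x_t=tf(x_t)+(1-t)J_\epsilon x_t$ as $t\downarrow0$. That limit solves (1.2), so by uniqueness it is our $Q(f)$.

The identification also follows from the proof above. For $p\in F$ we have $\|x_t-p\|\le\|f(p)-p\|/(1-\alpha)$, so $x_t-J_\epsilon x_t\to0$. Moreover,
$$\langle f(x_t)-x_t,j(x_t-p)\rangle=\frac{1-t}{t}\langle x_t-J_\epsilon x_t,j(x_t-p)\rangle\ge0.$$
Hence, for any $t_n\downarrow0$, the sequence $\{x_{t_n}\}$ satisfies (3.3) with the trivial averages $M_n[a_k]=a_n$, and Steps 3 and 4 give $x_{t_n}\to Q(f)$. In this special case those steps are essentially the argument of Reich and Morales. The averaging in Step 2 is what allows the same argument to prove convergence of (1.1) itself.

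**Remark 3.2.** Condition (C4) is used in [3] to control an auxiliary sequence that absorbs the term $\beta_nf(x_n)$. Identity (3.1) treats the viscosity term as an error that vanishes by hypothesis, so the auxiliary sequence and its estimates are not needed. The geometric assumptions (H1) and (H2) enter the proof of Theorem 3.1 only through (2.2) and Lemma 2.2, which is why that proof has no case distinction.

## REFERENCES

1. J.-B. Baillon, Quelques aspects de la théorie des points fixes dans les espaces de Banach I, *Séminaire d'Analyse Fonctionnelle 1978–1979*, École Polytechnique, Exp. No. 7.
2. F. E. Browder, Fixed point theorems for nonlinear semicontractive mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **21** (1966), 259–269.
3. L. C. Ceng, A. Petruşel and M. M. Wong, Hybrid viscosity iterative approximation of zeros of m-accretive operators in Banach spaces, *Taiwanese J. Math.*, **15** (2011), 2459–2481.
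4. L. C. Ceng and J. C. Yao, Convergence and certain control conditions for hybrid viscosity approximation methods, *Nonlinear Anal.*, **73** (2010), 2078–2087.
5. R. D. Chen, Y. J. Liu and X. L. Shen, Iterative approximation of a zero of accretive operator in Banach space, *Nonlinear Anal.*, **71** (2009), 346–350.
6. R. D. Chen and Z. C. Zhu, Viscosity approximation of fixed points for nonexpansive and m-accretive operators, *Fixed Point Theory Appl.* (2006), Article ID 81325.
7. M. Edelstein and R. C. O'Brien, Nonexpansive mappings, asymptotic regularity and successive approximations, *J. London Math. Soc.* (2), **17** (1978), 547–554.
8. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
9. S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, *Proc. Amer. Math. Soc.*, **59** (1976), 65–71.
10. T. H. Kim and H. K. Xu, Strong convergence of modified Mann iterations, *Nonlinear Anal.*, **61** (2005), 51–60.
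11. U. Kohlenbach and A. Sipoş, The finitary content of sunny nonexpansive retractions, arXiv:1812.04940.
12. C. H. Morales, Strong convergence theorems for pseudo-contractive mappings in Banach space, *Houston J. Math.*, **16** (1990), 549–558.
13. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287–292.
14. N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641–3645.
15. T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.*, **305** (2005), 227–239.
16. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.*, **135** (2007), 99–106.
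17. W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, 2000.
18. H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.*, **298** (2004), 279–291.
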